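# On the cost of evaluating a mutual information estimator with Euclidean marginal norms

Claude

*Autonomous unpublished manuscript*

The mutual information estimator of Kraskov *et al.* counts the marginal neighbours of each of $N$ observations in $\mathbb R^m\times\mathbb R^n$. Evans showed that, for independent variables satisfying positive density conditions, listing the neighbours in $\mathbb R^m$ takes expected time $\Omega(N^{1+n/(m+n)})$. We ask whether any other method can do much better when the marginal norms are Euclidean. We consider large fixed dimensions of comparable size, and distributions that satisfy a positive density condition, have a uniform component and can be simulated efficiently. Lowering the exponent by a constant independent of the dimension, even on nine samples out of ten, would give a similar saving for Hopcroft's problem in the worst case. This remains true if only the value of the estimator is required, to inverse polynomial accuracy. For the counts themselves we also prove a converse. Under the orthogonal vectors hypothesis, the exponent of listing is therefore optimal in the limit of large dimension.

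**Keywords: mutual information; nearest neighbours; average-case complexity; Hopcroft's problem**

## 1. Introduction

The estimator of Kraskov *et al.* (2004) measures the dependence between random vectors $X\in\mathbb R^m$ and $Y\in\mathbb R^n$. It finds the $k$th nearest neighbour of each observation in the joint space, and then counts the observations in a corresponding ball in each marginal space. Throughout, we write

$$\alpha=\frac{n}{m+n}.$$

Evans (2008) proved that, for independent variables satisfying positive density conditions, the expected count in $\mathbb R^m$ is $\Omega(N^\alpha)$. A procedure that visits all these neighbours thus takes time $\Omega(N^{1+\alpha})$, and this led him to propose a faster but less accurate estimator.

That argument concerns one procedure. Points can be counted without being visited, and the estimator is a single number that might be found without computing any of the counts. Indeed, for the $\ell^\infty$ norm used by Evans the balls are cubes, and orthogonal range counting (Bentley 1980) gives all the counts in time $N(\log N)^{\mathcal O(1)}$.

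Kraskov *et al.* allow arbitrary marginal norms, however. We show that for Euclidean norms the exponent $1+\alpha$ is tied to Hopcroft's problem, that of counting orthogonal pairs among $K$ integer vectors in a fixed dimension $d$. The classical algorithms for this problem take time $K^{2-\Theta(1/d)}$.

Suppose that $\varepsilon\le\alpha\le1-\varepsilon$, that $m$ is large in terms of $d$ and $\varepsilon$, and that the sampling distribution is regular (definition 2.1). Theorem 3.1 turns any method that evaluates the estimator to inverse polynomial accuracy on most samples, in time $\mathcal O(N^{1+\alpha-\varepsilon})$, into a worst-case algorithm for Hopcroft's problem with running time $\mathcal O(K^{2-\varepsilon/4})$. Theorem 4.1 is a converse for the marginal counts. Neither theorem uses an unproved hypothesis, and $X$ and $Y$ need not be independent. Under the orthogonal vectors hypothesis we obtain a lower bound for all algorithms (corollary 3.5). For example, for uniform data with $m=n$, the optimal exponent then tends to $3/2$ as $m\to\infty$.

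The previous lower bound for general algorithms that we know of is $\Omega(N\log N)$, for worst-case data and algebraic computation trees (Vollmer *et al.* 2018). It applies equally to Evans's estimator, so it does not separate the two. Conditional lower bounds for Hopcroft's problem were proved by Williams (2018), Chen (2020) and Saha *et al.* (2026), using highly structured inputs. For random planar points, Har-Peled & Harb (2022) count the pairs within a given distance in time $N^{4/3+o(1)}$. Fine-grained reductions from worst-case to random inputs are known for discrete problems (Ball *et al.* 2017; Boix-Adserà *et al.* 2019; Dalirrooyfard *et al.* 2020). Here there are three further obstacles: the data are continuous and of fixed dimension, the sample itself determines the radii, and only a nonlinear function of the counts is observed.

## 2. Estimation

### (*a*) *Regular distributions*

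Let $|\cdot|$ be the Euclidean norm, and give the joint space the norm $\|(x,y)\|=\max(|x|,|y|)$.

**Definition 2.1.** A distribution $\mu$ on $\mathbb R^{m+n}$ is *regular* if the following conditions hold.

(i) Its support is bounded, and there are $\beta,r_0>0$ such that every ball of radius $r\le r_0$ centred in the support has measure between $r^{m+n}/\beta$ and $\beta r^{m+n}$.

(ii) We have $\mu=\rho U+(1-\rho)\nu$, where $\rho\in(0,1]$ is rational, $U$ is uniform on $[0,1]^{m+n}$, and a point with distribution $\nu$ can be generated to $b$ binary places in time $b^{\mathcal O(1)}$, with total variation error at most $2^{-b}$.

Condition (i) is the positive density condition used by Evans (2008), applied to the joint distribution. It implies that $\mu$ has a bounded density. The uniform distribution on the unit cube is regular.

### (*b*) *The estimator*

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be independent observations from $\mu$, and let $Z_{i(k)}$ be the $k$th nearest neighbour of $Z_i$. The *ball of $i$* is the closed ball in $\mathbb R^m$ with centre $X_i$ and radius $|X_{i(k)}-X_i|$. Let $k_x(i)$ be the number of $j\ne i$ for which $X_j$ lies in this ball, and define $k_y(i)$ similarly. With $\psi$ denoting the digamma function, the estimator in the form studied by Evans is

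$$\hat I=\psi(k)+\psi(N)-\frac1N\sum_{i=1}^N\bigl(\psi(k_x(i))+\psi(k_y(i))\bigr).\tag{2.1}$$

Algorithms run on a randomized random access machine with words of logarithmic length. They may depend on $m,n,k$ and $\mu$, and receive every coordinate to $(\log N)^{\mathcal O(1)}$ binary places.

We say that $\hat I$ *can be evaluated in time* $\mathcal O(N^a)$ if, for each constant $C$, some algorithm with this running time returns $\hat I$ to within $N^{-C}$ with probability at least $9/10$, for all large $N$. The probability includes the choice of the sample. We say that the counts *can be computed* in a given time if they are all returned exactly with this probability. By Markov's inequality, these definitions also cover bounds on the expected running time of algorithms that err with probability $o(1)$.

### (*c*) *Hopcroft's problem*

An instance of $\mathrm H(d)$ consists of vectors $u_1,\dots,u_K,v_1,\dots,v_K\in\mathbb Z^d$ whose entries have absolute value at most $K^d$. The *total* problem asks for the number of pairs with $\langle u_i,v_j\rangle=0$. The *individual* problem asks, for each $i$, for the number of such $j$. An algorithm must succeed with probability at least $2/3$ on every instance.

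The next lemma makes the inner products small. It combines the guessing of carries (cf. Abboud *et al.* 2014) with the merging of equations into a sum of squares (cf. Williams 2018).

**Lemma 2.2.** *For every $d$ and $0<\gamma<1$ there is a $d'$ with the following property. For large $K$, one can list in time $\mathcal O(K^\gamma)$ at most $K^\gamma$ pairs of maps $(f_r,g_r)$ into $\mathbb Z^{d'}$, each pair labelled by a sign in $\{-,0,+\}$. The maps have polynomially bounded entries and are computable in polylogarithmic time. For all $u,v\in\mathbb Z^d$ with entries bounded by $K^d$, we have $|\langle f_r(u),g_r(v)\rangle|\le K^\gamma$. This inner product vanishes for exactly one $r$, whose label is the sign of $\langle u,v\rangle$.*

*Proof.* Let $J=\lceil24d/\gamma\rceil$, $B=\lceil K^{\gamma/8}\rceil$ and $b=\lceil K^{\gamma/(8J)}\rceil$. Expand the entries of $u$ in base $b$, with signed digits, and absorb the powers of $b$ into $v$. This gives $\langle u,v\rangle=\sum_a u'_av'_a$ with $\mathcal O(1)$ terms, where $|u'_a|<b$ and $|v'_a|\le K^{2d}$. Expanding each $v'_a$ in base $B$, we obtain

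$$\langle u,v\rangle=\sum_{j=0}^{J-1}z_jB^j,\qquad |z_j|\le\Lambda(B-1),$$

for an integer $\Lambda=\mathcal O(b)$. Each $z_j$ is an inner product, of bounded dimension, between a function of $u$ and a function of $v$.

Put $t_j=\sum_{l\ge j}z_lB^{l-j}$, so that $|\langle u,v\rangle-t_jB^j|<\Lambda B^j$. Read $z_{J-1},z_{J-2},\dots$ until $|t_j|>\Lambda$ or $j=0$. At that point $t_j$ has the sign of $\langle u,v\rangle$. There are at most $2\Lambda+1$ possibilities at each step before the last, and $\mathcal O(\Lambda B)$ at the last. Hence $\mathcal O(b^JB)=\mathcal O(K^{\gamma/4})$ sequences obey these bounds and this stopping rule.

Such a sequence $(z^*_{J-1},\dots,z^*_j)$ is the one that is read if and only if $\sum_{l\ge j}(z_l-z_l^*)^2=0$. On expansion, this sum is an inner product of bounded dimension. Its size is $\mathcal O(\Lambda^2B^2)=\mathcal O(K^{\gamma/2})$. ■

## 3. A fast evaluation would count orthogonal pairs

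**Theorem 3.1.** *For every $0<\varepsilon\le1/2$ and every $d$, there is an $m_0$ such that the following holds. Let $m\ge m_0$, $\varepsilon\le\alpha\le1-\varepsilon$ and $k\ge1$, and let $\mu$ be regular.*

(i) *If $\hat I$ can be evaluated in time $\mathcal O(N^{1+\alpha-\varepsilon})$, then the total problem $\mathrm H(d)$ can be solved in time $\mathcal O(K^{2-\varepsilon/4})$.*

(ii) *If the counts $k_x(i)$ can be computed in time $\mathcal O(N^{1+\alpha-\varepsilon})$, then the individual problem $\mathrm H(d)$ can be solved in time $\mathcal O(K^{2-\varepsilon/4})$.*

We prove (i), and give the changes for (ii) at the end. We first find many sample points that can be moved without changing the distribution of the sample. Differences between values of $\hat I$ then yield weighted counts of points in balls. These determine the number of orthogonal pairs among random vectors modulo a prime, and an algebraic identity passes from random vectors to arbitrary ones. Implied constants may depend on all the fixed parameters.

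### (*a*) *Prescribed weights from uniform choices*

The algorithm is reliable only on random inputs, so weights must be disguised. We use binary expansions of random numbers, as Boix-Adserà *et al.* (2019) did for random graphs.

**Lemma 3.2.** *Let $w_{i,q}$, for $i\in I$ and $q\in\mathbb Z/L\mathbb Z$, be integers with $|w_{i,q}|\le W$ and $\sum_qw_{i,q}=0$. For each $J\ge1$, one can generate $2LJ$ random vectors $\sigma^l$, each uniform on $(\mathbb Z/L\mathbb Z)^I$, and fixed integers $\kappa_l$ with $|\kappa_l|<2^J$ and $\sum_l\kappa_l=0$, such that*

$$\sum_l\kappa_l\mathbf 1\{\sigma^l_i=q\}=w_{i,q}\quad\text{for all }i,q,\tag{3.1}$$

*except with probability at most $|I|L^2W2^{-J}$.*

*Proof.* Let $\delta_q$ be the unit mass at $q$, and put $v_{i,q}=-(w_{i,0}+\dots+w_{i,q})$. Then $w_i=\sum_qv_{i,q}(\delta_{q+1}-\delta_q)$. Choose independent uniform $o_i\in\mathbb Z/L\mathbb Z$ and $R_{i,s}\in\{0,\dots,2^J-1\}$, and set

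$$R'_{i,s}=R_{i,s}+v_{i,o_i+s}\pmod{2^J}.$$

For each $s\in\mathbb Z/L\mathbb Z$ and $0\le j<J$, take the vector $(o_i+s+\mathrm{bit}_j(R'_{i,s}))_i$ with coefficient $2^j$, and the corresponding vector formed from $R$ with coefficient $-2^j$. Each of $R$ and $R'$ is independent of $(o_i)$, so every vector is uniform.

The vectors belonging to $s$ contribute $(R'_{i,s}-R_{i,s})(\delta_{o_i+s+1}-\delta_{o_i+s})$ at coordinate $i$. Thus (3.1) holds unless one of the $|I|L$ additions wraps around, and each does so with probability at most $LW2^{-J}$. ■

We always choose $J$ to make the exceptional probability at most $N^{-2}$.

### (*b*) *Movable points*

Let $\ell$ be a large integer. For the rest of the proof, $N=\ell^{m+n}/\rho$ is a mean sample size. Let $\Pi$ be a Poisson process with mean measure $N\mu$, dilated by the factor $\ell$. It is the union of a *uniform process*, of unit intensity on $[0,\ell]^{m+n}$, and an independent process of bounded intensity. By definition 2.1(i), all its $k$th nearest neighbour distances are at most $\log N$, except with probability $N^{-\omega(1)}$.

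Assume that $m\ge4$. Let $P$ be a prime between $N^{\varepsilon/40}$ and $2N^{\varepsilon/40}$, and put

$$\zeta=N^{-\varepsilon/(8m+8)},\qquad \Delta=m\zeta,\qquad \Gamma=[0,\zeta)^m,\qquad L=\lceil P/\zeta\rceil\le P^2,$$

$$t=\left\lfloor\frac{N^{\alpha-\varepsilon/8}}{\log N}\right\rfloor,\qquad T=\lceil N^{\varepsilon/(4m)}\rceil^m,\qquad D=\left\lceil\frac{24(m+1)}{\varepsilon}\right\rceil.$$

Divide $[0,\ell]^m$ into $T$ equal cubical boxes, and choose one uniformly at random. The points of $\Pi$ whose $X$-coordinate lies in it form the *base sample*. In this box, fix a grid of

$$G=N^{1-\alpha-\varepsilon/4-o(1)}$$

*sites*, at distance at least $3\log N$ from each other and from the boundary.

For each site $c$, take $\Theta(N^\alpha)$ disjoint balls of radius 21 in $[0,\ell]^{m+n}$, with centres of the form $o=(c,y)$. We call them *cells*. In a grid of cubes of diameter 1, the cubes that meet the sphere $\|z-o\|=20$ are the *guard cubes* of the cell.

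Share the cells of each site as equally as possible among the types listed below. A cell is a *slot* if all its points come from the uniform process, and they consist of $k+1$ points in each guard cube and $k+1$ *core points*. The core points must satisfy $|Y-y|\le1/4$. One or two of them are *movable*, with positions specified by the type, and the others must satisfy $1/2\le|X-c|\le2/3$.

A *ball slot* has two movable points. Their $X$-coordinates are $c+a$, called the *centre*, and $c+a+s\theta$, where

$$a\in\Gamma,\qquad|\theta|=1,\qquad|s-1|\le2\Delta.$$

Cut the range of $s$ into $L$ intervals over which $s^m$ increases by equal amounts. The *state* of the slot is the index in $\{0,\dots,L-1\}$ of the interval containing $s$.

Every other slot has one movable point, with $X\in c+p_0+\Gamma$ (state 0) or $X\in c+p_1+\Gamma$ (state 1). Writing $e_1,\dots,e_m$ for the standard basis, the types are as follows.

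| slot | number of types | $p_0$ | $p_1$ |
|---|---|---|---|
| data | one | $2e_1$ | $e_1$ |
| selector | two for each $p\in\{-e_1,e_1,\dots,e_m\}$ | $(1+4\Delta)p$ | $(1-4\Delta)p$ |
| shift | $D$ | $2e_1$ | $3e_1/4$ |

The cells are slots independently, each with probability $\Omega(\zeta^{m+1})=\Omega(N^{-\varepsilon/8})$. At each site we retain the first $t$ ball slots, the first $t$ data slots, and the first slot of every other type. The retained selector and shift slots are called *probes*. From now on, the words slot, core and movable refer only to retained slots. Everything except the movable $X$-coordinates is *frozen*, as are the directions $\theta$.

**Shielding.** Core points lie within 3 of $o$, and all other points are at distance at least 19 from $o$. The $k$ nearest neighbours of a core point are therefore the other core points of its slot. Now let $z$ be a point at distance $r\ge19$ from $o$. The guard cube containing its radial projection supplies $k$ other points within $|r-20|+1<r-3$ of $z$. Hence none of the $k$ nearest neighbours of $z$ is in this core. It follows that the two marginal balls of a core point depend only on its own slot, and those of every other point are frozen.

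**Resampling.** A *placement* assigns to each slot one position of its movable points for each state. Given the frozen data, our placements will be independent between slots, and each position will have the conditional distribution belonging to its state. Thus $a$ is uniform on $\Gamma$, $s^m$ is independent of $a$ and uniform on the relevant interval, and a single movable point is uniform on the relevant translate of $\Gamma$.

The states of a slot are equally likely under $\Pi$. Consequently, if we choose the vector of states uniformly, conditionally on the base sample and the placement, then *the resulting sample has the same distribution as the base sample*.

In ball slot $i$ we use the same $a_i$ for all states, and radii $s_{i,0}<\dots<s_{i,L-1}$. In data slot $j$, we write $c+b_j$ for the position in state 1.

**Typical samples.** Call a point *near* $c$ if $|X-c|\le\log N+3$. Let $M_c$ be the number of frozen points with $|X-c|\le1$. By Chernoff's bound, the following statements hold except with probability $N^{-\omega(1)}$:

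- all the required slots exist, and the base sample has at most $2N$ points;
- each near point has its $k$th nearest neighbour within $\log N$;
- $M_c=\Theta(N^\alpha)$ for every site;
- for any given constant $C_1$, only $\mathcal O(\zeta N^\alpha)$ points satisfy $\bigl||X-c|-1\bigr|\le C_1\zeta$, for every site.

We count the exceptional event as a failure of the reduction, and stop if there are too few slots.

### (*c*) *Increasing the probability of success*

Let $\sigma,\tau,\eta$ be the vectors of states of the ball slots, data slots and probes, and write $x=(\sigma,\tau)$. For the base sample modified according to these states, define

$$\Phi(x,\eta)=\sum_c\ \sum_{i\text{ near }c}\psi(k_x(i))=\sum_c\Phi_c(x,\eta_c).\tag{3.2}$$

By the spacing of the sites, $\Phi_c$ depends on $\eta$ only through the states $\eta_c$ of the probes at $c$.

The next lemma is a direct product argument of a standard kind (cf. Impagliazzo *et al.* 2010). The accuracy exponent $C$ will be fixed in §3*d*.

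**Lemma 3.3.** *Suppose that $x,x^\circ,\eta,\eta^\circ$ are independent and uniform, given the base sample and the placement. Then*

$$\Phi(x,\eta)-\Phi(x,\eta^\circ)-\Phi(x^\circ,\eta)+\Phi(x^\circ,\eta^\circ)\tag{3.3}$$

*can be found to within $\mathcal O(N^{1-C})$ in time $N^{1+\alpha-\varepsilon+o(1)}$. The probability of failure, over all the random choices, is $\mathcal O(1/T)$.*

*Proof.* Present $\Pi$ to the algorithm, undilated and in random order. Given its size $N'$, it is an independent sample from $\mu$. Call the run *successful* if $N/2\le N'\le2N$, all $k$th nearest neighbour distances in $\Pi$ are at most $\log N$, and the answer has the required accuracy. Runs of other sizes are skipped. If $f(\Pi)$ is the conditional probability of success, then $\mathcal Ef\ge0.89$ for large $N$.

Let $f_b$ be the conditional expectation of $f$ given the points above box $b$. The restrictions of $\Pi$ to different boxes are independent, so Bessel's inequality gives

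$$\sum_b\operatorname{var}f_b\le\operatorname{var}f\le1.$$

By Chebyshev's inequality, the chosen box has $f_b\ge0.88$ except with probability $\mathcal O(1/T)$. By the resampling property, the same is true for each of the four modified samples in (3.3).

Complete these four samples with one common, freshly generated set of points outside the box, and run the algorithm on each. All four runs succeed with probability at least $0.52$. In that event, form the alternating sum of the four values of $-N'\hat I$, and consider the terms of (2.1).

The constant terms cancel. Each $\psi(k_y(i))$ depends on the state of at most one slot, so these terms also cancel. The ball of a point that is near no site is frozen and contains no movable point, so its term $\psi(k_x(i))$ cancels. The count $k_x(i)$ of a near point is unaffected by points outside the box. What remains is (3.3).

The median over $\lceil\log^2N\rceil$ independent completions therefore has the stated accuracy and failure probability. ■

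### (*d*) *Removing the digamma function*

Draw $x^\circ$ and $\eta^\circ$ once for each placement. Write $i\sim j$ when ball slot $i$ and data slot $j$ belong to the same site.

**Lemma 3.4.** *If $C$ is a sufficiently large constant, there is an integer-valued function of the form*

$$S(\sigma,\tau)=\sum_{i\sim j}\tau_j\mathbf 1\{|b_j-a_i|\le s_{i,\sigma_i}\}+S_1(\sigma)+S_2(\tau)\tag{3.4}$$

*whose value at a uniform $(\sigma,\tau)$ can be found exactly by one application of lemma 3.2 and $\mathcal O(\log N)$ applications of lemma 3.3, provided that these succeed.*

*Proof.* Say that a ball *separates* a selector if it contains exactly one of its two positions. Suppose that a ball with centre $c+z$ and radius $r$ separates at least one selector at $c$ in every direction $p$. Then $\bigl||z-p|-r\bigr|\le5\Delta$ for each $p$. Subtracting squared distances gives

$$|\langle z,p-p'\rangle|\le10\Delta(|z|+1).$$

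Since the differences $p-p'$ span $\mathbb R^m$, it follows that

$$|z|=\mathcal O(\zeta),\qquad r=1+\mathcal O(\zeta).\tag{3.5}$$

Such a ball contains every shift probe at $c$ in state 1, and none in state 0.

For $0\le h\le D$, let $\mathcal D_h$ act on functions of $\eta_c$ as follows. It takes the difference between states 1 and 0 in all $2m+2$ selectors and in the first $h$ shift probes, and puts the other shift probes in state 0. We apply it to each term $\psi(k_x(i))$ of $\Phi_c$.

First let $i$ be a core point other than the centre of a ball slot, and fix the state of its own slot. Since $|X_i-c|\ge1/2$, (3.5) shows that there is a direction in which neither selector is separated. At least one of these two selectors is not the slot of $i$. Taking the difference in that selector gives zero.

For any other $i$, the ball does not depend on $\eta$. The result is again zero unless the ball separates every selector at $c$, in which case we call $i$ *selected*. For selected $i$, let $k^*(i)$ be the count $k_x(i)$ with the movable points of the probes omitted. With $\nabla$ denoting the forward difference, we have

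$$\mathcal D_h\psi(k_x(i))=\pm\nabla^{2m+2+h}\psi(k^*(i)).\tag{3.6}$$

The sign does not depend on $h$. The centre of a ball slot is always selected, with positive sign, because the two positions of a selector are at distances at most $1-3\Delta$ and at least $1+3\Delta$ from it. For a point outside the cores, neither selection nor sign depends on $x$. By (3.5), and since $t\le\zeta N^\alpha$, every selected point satisfies

$$k^*(i)=M_c(1+\mathcal O(\zeta)).$$

We now combine the differences (3.6) to approximate a linear function. For $j\ge1$,

$$\nabla^j\psi(z)=\frac{(-1)^{j-1}(j-1)!}{z(z+1)\cdots(z+j-1)}.$$

Let $R(z)=z(z+1)\cdots(z+2m+1+D)$. Then $R(z)\nabla^{2m+2+h}\psi(z)$ is a polynomial of degree exactly $D-h$. These polynomials form a basis for those of degree at most $D$. Let $\gamma_{c,h}$ be the coordinates, in this basis, of the Taylor polynomial of degree $D$ of $zR(z)$ about $M_c$. For $z=M_c(1+\mathcal O(\zeta))$, Taylor's theorem gives

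$$\sum_{h=0}^D\gamma_{c,h}\nabla^{2m+2+h}\psi(z)=z+\mathcal O(M_c\zeta^{D+1})=z+\mathcal O(N^{-2}).$$

Summing over the selected points, we obtain

$$\sum_{c,h}\gamma_{c,h}\mathcal D_h\Phi_c(x,\cdot)=S^*(x)+o(1),\qquad S^*(x)=\sum_{i\text{ selected}}\pm k^*(i).\tag{3.7}$$

The Taylor polynomial has integer coefficients and the basis is fixed. Hence, for some constant integer $Q\ge1$, all the $Q\gamma_{c,h}$ are integers of size $N^{\mathcal O(1)}$. The operator $Q\sum_h\gamma_{c,h}\mathcal D_h$ thus assigns integer weights, with sum zero, to the $2^{2m+2+D}$ values of $\eta_c$.

Apply lemma 3.2 to these weights, with the sites as index set. It gives $\mathcal O(\log N)$ uniform vectors $\eta^l$, and coefficients of size $N^{\mathcal O(1)}$, such that $\sum_l\kappa_l\Phi(x,\eta^l)=QS^*(x)+o(1)$ for every $x$. Since $\sum_l\kappa_l=0$, the same combination of the quantities (3.3) equals $Q(S^*(x)-S^*(x^\circ))+o(1)$. The coefficients do not depend on $C$. If $C$ is large enough, rounding therefore gives $S(x)=S^*(x)-S^*(x^\circ)$ exactly.

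Finally, a selected point outside the cores has a frozen ball, so its count is a function of $\sigma$ plus a function of $\tau$. The count for the centre of ball slot $i$ is a function of $\sigma$ plus $\sum_{j:\,i\sim j}\tau_j\mathbf 1\{|b_j-a_i|\le s_{i,\sigma_i}\}$. This proves (3.4). ■

### (*e*) *From balls to inner products*

For $i\sim j$ we have $\bigl||b_j-a_i|-1\bigr|<\Delta$. For large $N$, there is thus a unique $q=q(i,j)\in\{1,\dots,L-1\}$ with

$$s_{i,q-1}<|b_j-a_i|\le s_{i,q}.$$

Let $A_{i,q}$ and $B_j$ be any integers of $\mathcal O(\log^2N)$ bits, possibly depending on the placement, with $A_{i,0}=A_{i,L}=0$. Apply lemma 3.2 to the weights $A_{i,q}-A_{i,q+1}$ on the states of the ball slots. Apply it independently to the weights $(-B_j,B_j)$ on the states of the data slots. In the resulting double sum $S_1$ and $S_2$ cancel, and telescoping gives

$$\sum_{l,l'}\kappa_l\kappa'_{l'}S(\sigma^l,\tau^{l'})=\sum_{i\sim j}A_{i,q(i,j)}B_j.\tag{3.8}$$

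Any such sum therefore costs $LN^{o(1)}$ applications of lemma 3.3.

Now suppose that independent uniform vectors $u_i,v_j\in\{0,\dots,P-1\}^m$ are attached to the ball and data slots. Put $\lambda=\zeta/P$, and use a placement with

$$a_i=\lambda(u_i+\xi_i),\qquad b_j=e_1+\lambda(v_j+\xi'_j),$$

where the $\xi_i$ and $\xi'_j$ are independent and uniform on $[0,1)^m$. These positions have the distributions required in §3*b*. We have

$$2\lambda^2\langle u_i+\xi_i,v_j+\xi'_j\rangle=|a_i|^2-2\langle a_i,e_1\rangle+|b_j|^2-|b_j-a_i|^2.$$

Omitting $\xi_i$ and $\xi'_j$ changes the inner product by at most $2mP$. Replacing $|b_j-a_i|^2$ by $s_{i,q(i,j)}^2$ introduces an error of $\mathcal O(\zeta/L)=\mathcal O(\lambda^2P)$. Choose integers $\varphi_{i,q}$ and $\chi_j$ within 1 of

$$\frac{|a_i|^2-2\langle a_i,e_1\rangle-s_{i,q}^2}{2\lambda^2P}\qquad\text{and}\qquad\frac{|b_j|^2}{2\lambda^2P},$$

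respectively. The integers

$$z_{ij}=\langle u_i,v_j\rangle-P\varphi_{i,q(i,j)}-P\chi_j\tag{3.9}$$

then satisfy

$$z_{ij}=\mathcal O(P),\qquad z_{ij}\equiv\langle u_i,v_j\rangle\pmod P.$$

For $r\le\lceil\log N\rceil$, the multinomial theorem expresses $\sum_{i\sim j}z_{ij}^r$ as at most $(r+1)^{m+2}$ sums of the form (3.8). On a bounded interval, the Taylor polynomial of the cosine of degree $\lceil\log N\rceil$ has error $N^{-\omega(1)}$. There are at most $N^2$ pairs, so these power sums give

$$\sum_{i\sim j}\cos(2\pi z_{ij}/P)=\sum_{i\sim j}\cos(2\pi\langle u_i,v_j\rangle/P)$$

to within $o(1)$.

Repeat this with $u_i$ replaced by $hu_i\bmod P$, for $h=1,\dots,P-1$. For each $h$, the new vectors are again independent and uniform. Let $E(u,v)$ be the indicator that $\langle u,v\rangle\equiv0\pmod P$. Since

$$E(u,v)=\frac1P\sum_{h=0}^{P-1}\cos(2\pi h\langle u,v\rangle/P),$$

rounding gives $\sum_{i\sim j}E(u_i,v_j)$ exactly, after $PLN^{o(1)}$ applications of lemma 3.3.

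### (*f*) *Completion of the proof*

To handle arbitrary vectors we pass to random lines, following Lipton (1991). For any $g,u,v\in\mathbb F_P^m$,

$$\sum_{r\in\mathbb F_P}E(g+ru,v)\equiv1-E(u,v)\pmod P.$$

Indeed, the sum is 1 if $E(u,v)=0$, and is 0 or $P$ otherwise. Using this in both arguments gives

$$E(u,v)\equiv1+\sum_{r,r'\in\mathbb F_P}E(g+ru,\,g'+r'v)\pmod P.\tag{3.10}$$

Choose an independent uniform $g_i$ or $g'_j$ for every ball or data slot. For each fixed $(r,r')$, the vectors on the right of (3.10) are independent and uniform. We can therefore find $\sum_{i\sim j}E(u_i,v_j)$ modulo $P$ for *arbitrary* $u_i,v_j$, with $P^3LN^{o(1)}\le P^5N^{o(1)}$ applications of lemma 3.3.

Given an instance of $\mathrm H(d)$, apply lemma 2.2 with $\gamma=\varepsilon/40$, and take $m_0=\max(d',4)$. Let $\ell$ be the least integer for which $t\lfloor\sqrt G\rfloor\ge K$. For large $K$,

$$K^2=N^{1+\alpha-\varepsilon/2+o(1)},\qquad K\le N.$$

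The required total is the sum of the totals for the instances labelled 0. There are at most $K^\gamma<P$ of these, and in each of them an inner product vanishes if and only if it vanishes modulo $P$.

Split the two lists of each instance into blocks of size $t$, and assign every pair of blocks to its own site. Fill unused coordinates and slots with zeros, whose contribution is known. This gives the answer modulo $P$. Repeating with $\lceil81/\varepsilon\rceil$ primes in the permitted range determines it, since their product exceeds $K^2$.

Altogether we use lemma 3.3 at most $P^6N^{o(1)}\le N^{\varepsilon/5}$ times. Since $T\ge N^{\varepsilon/4}$, a union bound shows that the probability of any failure is $o(1)$. The remaining work is $N^{1+o(1)}$ per application. The total time is thus

$$N^{1+\alpha-4\varepsilon/5+o(1)}=K^2N^{-3\varepsilon/10+o(1)}=\mathcal O(K^{2-\varepsilon/4}).$$

We have described the samples using real numbers. If the algorithm reads $b$ binary places, it suffices to generate them to $b+\lceil\log^2N\rceil$ places. The points have bounded densities, and the regions used have piecewise smooth boundaries. Each membership test, and each truncation passed to the algorithm, is therefore affected with probability $N^{-\omega(1)}$, and there are only polynomially many of them. This proves (i).

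For (ii), fix one uniform $\eta$. The count $k_x(i)$ at the centre of a ball slot does not depend on the points outside the box. The median argument of lemma 3.3 thus recovers all these counts simultaneously. Each has the form (3.4), with the sum restricted to that value of $i$. Use these counts in place of $S$, and omit the summation over $i$ from (3.8) onwards. Adding the results over the slots that hold a given input vector, and over the instances labelled 0, gives its individual count within the same time bound. ■

### (*g*) *A conditional lower bound*

The *orthogonal vectors hypothesis* (OVH) states that for every $\delta>0$ there is a $c_0$ with the following property. No randomized algorithm with bounded error can decide, in time $\mathcal O(K^{2-\delta})$, whether two lists of $K$ vectors in $\{0,1\}^{\lceil c_0\log K\rceil}$ contain an orthogonal pair. It was traditionally derived from the strong exponential time hypothesis, whose fixed-width form has now been refuted (see Kundu *et al.* 2026). We assume only OVH, of which we know no refutation.

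**Corollary 3.5.** *Assume OVH. For every $0<\varepsilon\le1/2$ there is an $m_0$ such that, if $m\ge m_0$ and $\varepsilon\le\alpha\le1-\varepsilon$, then $\hat I$ cannot be evaluated in time $\mathcal O(N^{1+\alpha-\varepsilon})$ for any $k$ and any regular $\mu$.*

*Proof.* By theorem 3.1, it suffices to show that OVH fails if, for some $\delta>0$, every total problem $\mathrm H(d)$ can be solved in time $\mathcal O(K^{2-\delta})$. This is in substance the result of Saha *et al.* (2026). We deduce the form that we need from their lemma 3.1, using the Chinese remainder step of Chen (2020).

That lemma provides absolute constants $w,C_0$ such that the following holds for all $b\ge1$ and all sufficiently large $J$, with $B=\lceil J^{C_0b\sqrt J}\rceil$. There are maps $f,g:\{0,1\}^b\to\{0,\dots,B-1\}^w$ and a set $V$ such that, for binary vectors $x,y$ made of $J$ blocks of length $b$, the sum $\sum_l\langle f(x_l),g(y_l)\rangle$ is at most $B$, and lies in $V$ exactly when $\langle x,y\rangle=0$.

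Given $c_0$, fix a large $J$ and let $b=\lfloor\frac12\log_2\log K\rfloor$. Exhaustive search finds $f,g,V$ in time $K^{o(1)}$. Cut each input vector into $R=\mathcal O(c_0\log K/(bJ))$ pieces of length $bJ$, and encode each piece. Combine the encodings coordinatewise by the Chinese remainder theorem, using $R$ primes between $B$ and $B^2$.

The resulting vectors lie in $\mathbb Z^{wJ}$. Their inner products are non-negative and at most

$$wJB^{4R}=K^{\mathcal O(c_0\log J/\sqrt J)}\le K^{\delta/2},$$

if $J$ is large enough. The original vectors are orthogonal exactly when all $R$ residues of the inner product lie in $V$. Each such value can be tested by one instance of Hopcroft's problem, with one extra coordinate. The total time is $K^{2-\delta/2+o(1)}$ for every $c_0$, contrary to OVH. ■

## 4. A converse for the marginal counts

**Theorem 4.1.** *Let $\mu$ be regular, with $m,n,k$ arbitrary. The counts $k_x(i)$ can be computed in time $N^{1+\alpha+o(1)}$. If, for some $0<\delta\le1$, every individual problem $\mathrm H(d)$ can be solved in time $\mathcal O(K^{2-\delta})$, then they can be computed in time $\mathcal O(N^{1+\alpha-\alpha\delta/2})$. In both cases the probability of success tends to 1.*

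*Proof.* Put $r=N^{-1/(m+n)}\log N$, and take grids of side $r$ in $\mathbb R^{m+n}$ and $\mathbb R^m$. With probability tending to 1, all joint $k$th nearest neighbour distances are at most $r$, each joint grid cube contains $N^{o(1)}$ points, and each marginal grid cube contains at most $K=N^{\alpha+o(1)}$ points. Since the density and support are bounded, truncation to a sufficiently large multiple of $\log N$ places changes none of the $\mathcal O(N^3)$ relevant comparisons of distances, again with probability tending to 1.

The joint neighbours can thus be found in time $N^{1+o(1)}$. It remains to consider $\mathcal O(N^{1-\alpha})$ pairs of equal or adjacent marginal cubes. For each pair, we must count the points of one cube in each ball centred in the other. Direct comparison proves the first assertion.

After scaling, membership of a point in a ball is decided by the sign of an integer inner product of dimension $m+2$, with entries $K^{\mathcal O(1)}$. Lemma 2.2, with $\gamma=\delta/4$, reduces each pair of cubes to at most $K^{\delta/4}$ individual problems of fixed dimension. We repeat each $\mathcal O(\log N)$ times and take the majority answer. The total time is

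$$N^{1-\alpha}K^{2-3\delta/4+o(1)}=\mathcal O(N^{1+\alpha-\alpha\delta/2}).\qquad■$$

The same statements hold for $k_y$, with $1-\alpha$ in place of $\alpha$.

**Corollary 4.2.** *Fix $k$. Let $e(m)$ be the infimum of the exponents for computing the marginal counts of a uniform sample from $[0,1]^m\times[0,1]^m$. Let $h(d)$ be the infimum of the exponents for the individual problem $\mathrm H(d)$. Then $e(m)\le3/2$, and*

$$\lim_{m\to\infty}e(m)=\frac32\quad\text{if and only if}\quad\lim_{d\to\infty}h(d)=2.$$

*Proof.* The bound $e(m)\le3/2$ follows from theorem 4.1. The function $h$ is non-decreasing and at most 2. If $h(d)<2-\delta$ for all $d$, theorem 4.1 gives $e(m)\le3/2-\delta/4$ for all $m$. If $e(m)<3/2-\varepsilon$ for infinitely many $m$, theorem 3.1(ii) gives $h(d)\le2-\varepsilon/4$ for all $d$. ■

## 5. Conclusion

Listing the neighbours in both marginal spaces evaluates the estimator of Kraskov *et al.* with exponent $1+\max(m,n)/(m+n)$. For Euclidean marginal norms and regular distributions, corollary 3.5, applied in each marginal space, shows under OVH that the possible saving in this exponent tends to zero as $m$ and $n$ grow in proportion. The obstruction is present on ordinary random samples, including independent uniform ones. For the counts, corollary 4.2 shows without any hypothesis that a saving independent of the dimension exists precisely when one exists for the individual form of Hopcroft's problem.

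The lower bound requires large dimension and an accuracy $N^{-C}$, where $C$ depends on the fixed parameters. It does not exclude faster approximations whose error is comparable to the sampling error, and it does not hold for the $\ell^\infty$ norm. The exact exponents in small dimensions remain open, as does the case of other smooth norms, for which the quadratic identity behind (3.9) is unavailable.
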